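\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\title{Optimal Aggregation of Arbitrary Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Mid}{Mid}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\gCM}{\widehat{\Theta}_{\mathrm{gCM}}}

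\begin{document}
\maketitle

\begin{abstract}
We aggregate finitely many estimators of a Gaussian precision matrix under the Kullback-Leibler loss. From $n\gtrsim\log p$ observations in dimension $p$ and a prior $\pi$ on the candidates, we construct a precision matrix whose loss exceeds that of any given candidate $m$ by at most $C(\log(1/\pi_m)+\tau)/n$ with probability $1-e^{-\tau}$, for $1\le\tau\lesssim n$. The constant $C$ is absolute, and nothing is assumed about the covariance matrix or the candidates beyond positive definiteness. This removes from the oracle inequality for graphical Exponential Screening the term $p(\log p/n)^{(1-q)/2}$, the sparsity condition on the covariance, and the trace condition on the candidates. The remainder is optimal, and no convex combination of the candidates attains it.
\end{abstract}

\section{Introduction}
\label{intro}

The graph of a Gaussian vector $X\sim\mathcal{N}_p(0,\Sigma)$ is the pattern of nonzero entries of its precision matrix $\Theta=\Sigma^{-1}$. When the graph is unknown, one can fit a matrix $\widehat\Theta_m^{(1)}$ for each graph $m$ in a collection $\M$ on part of the data, and combine the fits using the remaining $n_2$ observations. This is model selection aggregation in the sense of \cite{Nemirovski00}. The quality of a positive definite matrix $A$ is measured by
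\begin{align}
R(A)=\tr(A\Sigma)-\log\det A,\qquad \KL(A)=R(A)-R(\Theta),
\end{align}
so that $\KL(A)$ is twice the Kullback-Leibler divergence between $\mathcal N_p(0,\Sigma)$ and $\mathcal N_p(0,A^{-1})$.

For this problem Liu \cite{Liu15} introduced graphical Exponential Screening (gES), a convex combination of the fits with exponential weights modeled on \cite{Rigollet11}. Suppose that $\log p=o(n_2)$, that $\max_m\tr(\widehat\Theta^{(1)}_m)=O_P(p)$, and that $\Sigma$ lies in the class $\mathcal U(q,\delta,M)$ defined by $\sigma_{ii}\le M$ and $\sum_j|\sigma_{ij}|^q\le\delta$ for all $i$, where $0\le q<1$. The main theorem of \cite{Liu15} states that
\begin{align}
\label{old}
\KL(\widehat\Theta_{\mathrm{gES}})-\min_{m\in\M}\KL(\widehat\Theta^{(1)}_m)
=O_P\left(\frac{s^*\log p}{n_2}+p\Bigl(\frac{\log p}{n_2}\Bigr)^{(1-q)/2}\right),
\end{align}
where $s^*$ counts the edges of the best graph. The second term tends to zero only if $n_2\gg p^2$, even when there are two candidates. Moreover, a sparse graph need not have a sparse covariance matrix.

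General results on Kullback-Leibler aggregation give better remainders, but in other settings. The progressive mixture rule \cite{Catoni04,Yang00} has remainder of order $\log|\M|/n_2$ for arbitrary densities. It returns a mixture density, and its guarantee is in expectation. Since an excess risk can be negative, such a guarantee does not yield a bound in probability \cite{Audibert07}. Bounds in probability with leading constant one are proved in \cite{Rigollet12,Lecue14,Butucea17,Hoeven23} under boundedness conditions. The closest to our problem is that of Butucea et al.\ \cite{Butucea17}, who average log-densities, which for Gaussians means averaging precision matrices. Their constant is exponential in the supremum norms of the log-density ratios, and these norms are infinite for distinct Gaussians. Compton et al.\ \cite{Compton26} recently allowed arbitrary densities. When the truth is one of the candidates they obtain the remainder $\tau\log|\M|/n_2$ with probability $1-e^{-\tau}$, which is optimal in that generality, and they treat misspecification with further logarithmic factors. Their estimator is again a mixture density.

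Here we construct a precision matrix $\gCM$, the \emph{graphical Corrected Midpoint} estimator, such that with probability $1-e^{-\tau}$
\begin{align}
\label{new}
\KL(\gCM)\le\min_{m\in\M}\left\{\KL(\widehat\Theta^{(1)}_m)+C\,\frac{\log(1/\pi_m)+\tau}{n_2}\right\}.
\end{align}
The covariance matrix, the candidates and the prior $\pi$ are arbitrary, and $C$ is an absolute constant. We only need $\log p$ and $\tau\ge1$ to be at most a small multiple of $n_2$. In particular, $\log(1/\pi_m)$ may be much larger than $n_2$, as it is for graphs with about $p$ edges when $p>n_2$.

The construction has two parts. The first selects two candidates and averages them, in the manner of the star estimator \cite{Audibert07} and the related procedures of \cite{Lecue09,Kanade22}. In those works the curvature of the loss pays for the errors of selection. In our problem the noise can exceed the curvature by an unbounded factor, and we recover the difference through an explicit correction of the midpoint. This handles $e^{cn_2}$ candidates. The second part replaces a larger collection by $e^{cn_2}$ new matrices, one of which is nearly as good as the best original one.

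Section~\ref{method} defines the estimator. Section~\ref{theory} states the oracle inequality and two lower bounds, and Section~\ref{conclude} discusses what remains open. All proofs are in the Appendix.

\section{Graphical Corrected Midpoint Estimator}
\label{method}

\subsection{Notations and preliminaries}

We condition on the first subsample throughout and write $A_m=\widehat\Theta_m^{(1)}$. Thus $(A_m)_{m\in\M}$ is any finite family of deterministic positive definite matrices. The constrained maximum likelihood estimators of \cite{Liu15} are one example. Let $\pi$ be a probability vector on $\M$ with positive entries, and put $u_m=\log(1/\pi_m)$. From the $n_2$ remaining observations we form three disjoint parts of size $k=2\lfloor n_2/6\rfloor$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\nabla z$ for the Jacobian matrix of a map $z$, $\phi_A$ for the density of $\mathcal N_p(0,A^{-1})$, and $\Phi$ for the standard normal distribution function. Let
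\[
\psi(s)=\min(s,s^2),\qquad \clip(s)=\min(1,\max(0,s)).
\]
The vectors $X\sim\mathcal N_p(0,\Sigma)$ and $Z\sim\mathcal N_p(0,I)$ are independent of the data. Ties are broken in a fixed order. We use the numerical constants
\[
\kappa=\tfrac1{1280},\qquad \varepsilon=\tfrac{\kappa}{80},\qquad \lambda=\tfrac4\varepsilon,\qquad
\beta=\tfrac1{240},\qquad \theta=2^{-12}\beta^2,\qquad N=2^{36}\beta^{-3},
\]
which have not been optimized. The symbols $c,C,c_0,c_1,\dots$ denote positive absolute constants.

\subsection{Aggregation method}

\begin{definition}
For $A,A'\succ0$ and $S\succeq0$, let $B=(A+A')/2$ and $\Delta=(A-A')/2$. The corrected midpoint is
\begin{align}
\Mid(A,A';S)=B-\frac14\,\Delta B^{-1}\Delta-\frac1{16}\,\frac{\Delta S\Delta}{1+\tr(\Delta B^{-1}\Delta S)}.
\end{align}
\end{definition}

The two corrections are bounded by $B/4$ and $B/16$, so the corrected midpoint is positive definite. They lower the precision in the directions responsible for the fluctuations of the log-likelihood ratio of $A$ and $A'$.

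\begin{definition}[Pair rule]
\label{pair}
Let $(B_l)$ be a finite family of positive definite matrices, with penalties $\ell_l$ satisfying $\sum_le^{-\ell_l}\le1$. Given observations $X_1,\dots,X_{2k}$, let $S$ and $S'$ be the averages of $X_iX_i^T$ over the first and the last $k$ of them, and put
\[
\crit(l)=\tr(B_lS)-\log\det B_l+\frac{\lambda\ell_l}{k},\qquad
\widehat\sigma(G)=\frac2k\sum_{i=1}^{k/2}|X_{2i-1}^TGX_{2i}|.
\]
The pair rule returns $\Mid(B_a,B_{a'};S')$, where
\begin{align}
a=\argmin_l\ \crit(l),\qquad
a'=\argmin_l\ \bigl\{\crit(l)-\kappa\,\psi(\widehat\sigma(B_l-B_a))\bigr\}.
\end{align}
\end{definition}

Proposition~\ref{prop-pair} shows that this rule suffices when all penalties are at most $c_1k$. To reach candidates of smaller prior mass, we add the list produced by Algorithm~\ref{alg} below, which has at most $e^{c_1k/2}$ members.

\begin{definition}
\label{maindef}
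Run Algorithm~\ref{alg} on the first of the three parts of the data. Form the family consisting of the resulting list, with penalties $c_1k/2+\log2$, and of all $A_m$ with $u_m\le c_1k/2$, with penalties $u_m+\log 2$. The estimator $\gCM$ is the output of the pair rule for this family on the other two parts.
\end{definition}

\subsection{Screening algorithm}
\label{screen}

The algorithm uses two moves, which try to improve a matrix $B\succ0$ with the help of a mixture $f=\sum_m\rho_m\phi_{A_m}$. Their other inputs are a level $D>0$ and $N+3$ observations, arranged as the columns of $Y=(Y_1,Y_2,Y_3)\in\R^{p\times3}$ and $\bX\in\R^{p\times N}$. We describe them for $B=I$. For general $B$, transform the observations and $f$ by $x\mapsto B^{1/2}x$, and multiply the results on both sides by $B^{1/2}$. This change of variables preserves density ratios and differences of risks.

For a function $g$ on $\R^p$, define
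\[
\av{g}=\int g(\bX\alpha)\,d\nu(\alpha),
\]
where $\nu$ is the uniform distribution on the unit sphere of $\R^N$. Each $\bX\alpha$ has the same law as $X$.

Let $F_j(x_j\mid x_1,\dots,x_{j-1})$ be the conditional distribution function of the $j$th coordinate under the density $(f+\phi_I)/2$, and put
\[
t_j(x)=\Phi^{-1}\bigl(F_j(x_j\mid x_1,\dots,x_{j-1})\bigr)-x_j .
\]
The smooth map $x\mapsto x+t(x)$ is the Knothe-Rosenblatt transport \cite{Knothe57,Rosenblatt52} from that density to $\phi_I$. We join $0$ to $t(x)$, one coordinate at a time, by the path
\[
v_j(x,r)=t_j(x)\clip(r-j+1),\qquad 0\le r\le p,
\]
and let $\V(x)$ be the convex hull of the points $\pm v(x,r)$ with $|v(x,r)|^2\le D$.

\begin{definition}
\label{moves}
Let $\Pi$ be the Euclidean projection onto $\V(Y_1)$. The projection move returns
\begin{align}
B'=I-\tfrac12\av{\nabla\zeta},\qquad\text{where }\zeta(x)=\E_Z\,\Pi(x+Z).
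\end{align}
Let $\|v\|_Y=\max\{|v|/\sqrt D,\ |Y^Tv|/(144D)\}$ and $w(x,r)=\clip\bigl(2-\max_{r'\le r}\|v(x,r')\|_Y\bigr)$. The transport move returns
\begin{align}
B''=(I+\theta\av{\nabla z})^T(I+\theta\av{\nabla z}),\qquad\text{where }z_j(x)=t_j(x)\int_{j-1}^jw(x,r)\,dr.
\end{align}
If $D\le0$, both moves return $B$.
\end{definition}

We check in Appendix~\ref{app-moves} that $B'$ and $B''$ are almost surely well defined and positive definite.

\begin{algorithm}
\label{alg}
Let $b=\max(N+4,\lceil c_1^{-1}\log4\rceil)$, $k_0=\lfloor k/4\rfloor$ and $K=\lfloor k/(2b)\rfloor$. From $k$ observations take two groups of size $k_0$, with empirical covariance matrices $S_1$ and $S_2$, and $K$ blocks of size $b$, all disjoint.
\begin{itemize}
\item[(S1)] Let $\widehat m$ minimize $p\log\tr(A_mS_1)-\log\det A_m+2pu_m/k_0$. Start from the single state $(B_0,\pi)$, where $B_0=pA_{\widehat m}/\tr(A_{\widehat m}S_2)$.
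\item[(S2)] For each block in turn, take from it disjoint observations $X_0,Y,\bX$, and replace every current state $(B,\rho)$ by the four states
\[
(B,\rho),\qquad(B,\rho^+),\qquad(B',\rho),\qquad(B'',\rho).
\]
Here $f=\sum_m\rho_m\phi_{A_m}$, the weights $\rho_m^+=\rho_m\phi_{A_m}(X_0)/f(X_0)$ are the Bayes update, and the two moves use the level $D=\log(f(X_0)/\phi_B(X_0))$.
\item[(S3)] Return the matrices of the $4^K\le e^{c_1k/2}$ final states.
\end{itemize}
\end{algorithm}

\section{Theoretical Properties}
\label{theory}

All upper bounds in this section hold for every $\Sigma\succ0$ and every family of candidates. We begin with the pair rule, whose guarantee does not involve $p$.

\begin{proposition}
\label{prop-pair}
There is an absolute constant $c_1$ with the following property. Suppose that all penalties in Definition~\ref{pair} are at most $c_1k$. For every index $l$ and every $0<\tau\le c_1k$, the output $\widehat A$ of the pair rule satisfies, with probability at least $1-5e^{-\tau}$,
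\[
\KL(\widehat A)\le\KL(B_l)+\lambda\,\frac{\ell_l+\tau}{k}.
\]
\end{proposition}

The next proposition is the main step. If a mixture often assigns a much higher likelihood than $\phi_B$, then a bounded number of observations suffices to turn a fixed fraction of this advantage into a better precision matrix.

\begin{proposition}
\label{prop-moves}
Let $B$, $f$ and $D\ge64/\beta$ be deterministic, and suppose that $\PP(f(X)\ge e^D\phi_B(X))\ge\beta$. Put $c_2=\theta\beta/32$. With probability at least $c_2$,
\[
\min\{\KL(B'),\KL(B'')\}\le\KL(B)-c_2D.
\]
\end{proposition}

Suppose that $B$ is much worse than $A_m$. Either the current mixture has such an advantage over $B$, or $A_m$ has an advantage over the mixture, in which case the Bayes update raises $\rho_m$. The latter cannot happen too often, because $\rho_m\le1$. This counting, familiar from mistake bounds for multiplicative weights \cite{Littlestone94}, leads to the following result.

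\begin{proposition}
\label{prop-list}
There are absolute constants $c_3,C_3$ such that, if $1+\log p\le c_3k$, then for every $m\in\M$, with probability at least $1-5e^{-c_3k}$, the list returned by Algorithm~\ref{alg} contains a matrix $B$ with
\[
\KL(B)\le\KL(A_m)+C_3(1+u_m/k).
\]
\end{proposition}

Together, Propositions~\ref{prop-pair} and~\ref{prop-list} give the oracle inequality.

\begin{theorem}
\label{main}
There are absolute constants $c,C$ such that, if $\log p\le cn_2$ and $1\le\tau\le cn_2$, then with probability at least $1-e^{-\tau}$,
\begin{align}
\KL(\gCM)\le\min_{m\in\M}\left\{\KL(\widehat\Theta_m^{(1)})+C\,\frac{\log(1/\pi_m)+\tau}{n_2}\right\}.
\end{align}
Without the condition on $p$, the same holds with the minimum restricted to those $m$ for which $\log(1/\pi_m)\le cn_2$. The estimator does not depend on $\tau$.
\end{theorem}

For the flat prior the remainder is $C(\log|\M|+\tau)/n_2$. The prior of \cite{Liu15} gives a graph with $s$ edges a mass proportional to $(s/(ep(p-1)))^s$, and its normalizing factor is at most $\sum_s2^{-s}\le2$. With this prior and the sole condition $\log p=o(n_2)$, we obtain, uniformly over all $\Sigma\succ0$,
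\begin{align}
\label{cor}
\KL(\gCM)-\min_{m\in\M}\KL(\widehat\Theta_m^{(1)})
=O_P\left(\frac{1+s^*\log\bigl(ep^2/\max(s^*,1)\bigr)}{n_2}\right).
\end{align}
This should be compared with (\ref{old}).

The gain carries over to the total loss. Let $n_2$ be proportional to the total sample size $n$. Suppose, as in the discussion following the main theorem of \cite{Liu15}, that $\M$ contains the true graph, that this graph has $O(p)$ edges, and that its fit has loss $O_P(p\log p/n)$. Then Theorem~\ref{main} gives $\KL(\gCM)=O_P(p\log p/n)$, in place of the rate $p(\log p/n)^{(1-q)/2}$ obtained there.

The last result concerns the worst case over deterministic candidates. It shows that the remainder cannot be improved, and that leaving the convex hull is necessary even under the assumptions of \cite{Liu15}.

\begin{theorem}
\label{lower}
Let $0\le q<1$, and consider estimators based on $n_2$ observations.
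\begin{itemize}
\item[(a)] Let $p\ge256$, $\log p\le n_2$, $1\le s\le p/4$ and $1\le\tau\le n_2$. There are candidates with distinct graphs of at most $s$ edges such that, for every estimator $\widehat\Theta\succ0$, some $\Sigma\in\mathcal U(q,2,1)$ satisfies
\[
\PP\left(\KL(\widehat\Theta)-\min_m\KL(A_m)\ge\frac{s\log p+\tau}{512\,n_2}\right)\ge\frac{e^{-\tau}}4 .
\]
\item[(b)] Let $p\ge2$. There are two candidates of trace $2p$ such that, for every estimator $\widehat\Theta$ with values in their convex hull, some $\Sigma\in\mathcal U(q,1,1)$ satisfies
\[
\PP\left(\KL(\widehat\Theta)-\min_m\KL(A_m)\ge\frac{p}{4\sqrt{n_2}}-\log(1+p)\right)\ge\frac16 .
\]
\end{itemize}
\end{theorem}

For the two candidates in part (b), the excess loss of $\gCM$ with the flat prior is at most $O_P(1/n_2)$, whatever the value of $p$.

\section{Conclusion}
\label{conclude}

Precision matrices can be aggregated at the optimal rate, with leading constant one and with high probability, without conditions on the covariance matrix or the candidates. The result concerns rates. Our constants are very large, and we report no experiments. The pair rule needs only two passes over the candidates, but the screening list has size exponential in $n_2$, and the output need not be sparse. We do not know whether the screening step can be made efficient, or whether the condition $\log p\le cn_2$ is needed for candidates of prior mass below $e^{-cn_2}$.

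\appendix
\section{Appendix}

\subsection{Gaussian quadratic forms.}

For a symmetric matrix $G$ let $\sigma(G)=\|\Sigma^{1/2}G\Sigma^{1/2}\|_F$, and let $\gamma_i$ be the eigenvalues of $\Sigma^{1/2}G\Sigma^{1/2}$. If $S$ is the empirical covariance matrix of $k$ observations, then $k\tr(GS)$ is distributed as $\sum_i\gamma_i\chi^2_{k,i}$ with independent chi-square variables. The usual sub-gamma bound \cite[Section 2.4]{BLM13} gives, for either sign and all $y>0$,
\begin{align}
\label{tail}
\PP\Bigl(\pm\tr(G(S-\Sigma))>2\sigma(G)\bigl(\sqrt{y/k}+y/k\bigr)\Bigr)\le e^{-y}.
\end{align}
If $G\succeq0$, then $\sigma(G)\le\tr(G\Sigma)$. Taking $y=k/25$, we see that each of the inequalities
\begin{align}
\label{relative}
\tfrac12\tr(G\Sigma)\le\tr(GS)\le\tfrac32\tr(G\Sigma)
\end{align}
fails with probability at most $e^{-k/25}$. If $G\succ0$, then also
\begin{align}
\label{smallball}
\PP\bigl(\tr(GS)\le y\tr(G\Sigma)\bigr)\le(ey)^{k/2}.
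\end{align}
Indeed, after normalizing $\sum_i\gamma_i=1$, we have $\E e^{-k\tr(GS)/(2y)}=\prod_i(1+\gamma_i/y)^{-k/2}\le y^{k/2}$, and Markov's inequality applies.

We use twice the consequence $(\E|W|)^2\ge(\E W^2)^3/\E W^4$ of H\"older's inequality. First let $W=X^TGX-\tr(G\Sigma)$. This is a sum of independent centered variables of kurtosis $15$, so $\E W^4\le15(\E W^2)^2$. Since $\E|W|/2=\E\max(W,0)\le(\E W^2\,\PP(W\ge0))^{1/2}$, we get
\begin{align}
\label{abovemean}
\PP\bigl(X^TGX\ge\tr(G\Sigma)\bigr)\ge\tfrac1{60}=4\beta .
\end{align}
Next let $W=X_1^TGX_2$ with $G\ne0$. Then $\E W^2=\sigma(G)^2$ and $\E W^4\le9\sigma(G)^4$, so $\sigma(G)/3\le\E|W|\le\sigma(G)$. Also $\E e^{\pm W/(2\sigma(G))}=\prod_i(1-\gamma_i^2/(4\sigma(G)^2))^{-1/2}\le2/\sqrt3$. Bernstein's inequality therefore gives an absolute constant $c_0$ such that
\begin{align}
\label{sigmahat}
\PP\bigl(\sigma(G)/4\le\widehat\sigma(G)\le2\sigma(G)\bigr)\ge1-2e^{-c_0k}.
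\end{align}
Both (\ref{abovemean}) and (\ref{sigmahat}) are trivial for $G=0$.

Finally, since $-\log(1-y)\le2y$ on $[0,1/2]$,
\begin{align}
\label{shrink}
R(I-G)\le R(I)-\tr(G\Sigma)+2\tr G\qquad\text{if }0\preceq G\preceq I/2.
\end{align}

\subsection{Proof of Proposition~\ref{prop-pair}.}

\begin{lemma}
\label{lem-mid}
Let $A,A'\succ0$ be deterministic and let $S$ be the empirical covariance matrix of $k$ observations. With probability at least $1-2e^{-k/25}$,
\[
2R(\Mid(A,A';S))\le R(A)+R(A')-\tfrac1{160}\psi(\sigma(A-A')).
\]
\end{lemma}

\begin{proof}
The statement is invariant under linear changes of variables, so we may take $B=I$. Then
\[
\tfrac12(R(A)+R(A'))=R(I)-\tfrac12\log\det(I-\Delta^2)\ge R(I)+\tfrac12\tr\Delta^2.
\]
Put $s=\tr(\Delta^2\Sigma)$, $\sigma=\sigma(\Delta)$ and $H=\Delta S\Delta/(1+\tr(\Delta^2S))$. Apply the upper bound in (\ref{relative}) to $\Delta^2$ and the lower bound to $\Delta\Sigma\Delta$. With the stated probability,
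\[
\tr H\le\frac{3s}2,\qquad\tr(H\Sigma)\ge\frac{\sigma^2}{2+3s}.
\]
By (\ref{shrink}) with $G=\Delta^2/4+H/16$,
\[
R(I-G)-\tfrac12(R(A)+R(A'))\le-\frac s4-\frac{\tr(H\Sigma)}{16}+\frac{\tr H}8\le-\frac1{16}\Bigl(s+\frac{\sigma^2}{2+3s}\Bigr).
\]
The last bracket is at least $\psi(\sigma)/5$. This is clear if $s\ge\max(1,\sigma)$, and otherwise it follows from $2+3s\le5\max(1,\sigma)$. It remains to use $\psi(\sigma)\ge\psi(2\sigma)/4$.
\end{proof}

\begin{proof}[Proof of the proposition]
Let $c_1=\min(\varepsilon^2/32,c_0/3)$. Denote the given index by $*$, and put
\[
\Gamma_{ij}=\psi(\sigma(B_i-B_j)),\qquad r=\lambda(\ell_*+\tau)/k.
\]
The family has at most $e^{c_1k}$ members. By (\ref{sigmahat}) and a union bound, with probability at least $1-2e^{-c_1k}$,
\begin{align}
\label{gammahat}
\Gamma_{ij}/16\le\psi(\widehat\sigma(B_i-B_j))\le4\Gamma_{ij}\qquad\text{for all }i,j.
\end{align}
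Let $y_l=(\ell_l+\tau)/k$, so that $4\sqrt{y_l}\le\varepsilon$. By (\ref{tail}), with probability at least $1-e^{-\tau}$, for all $l$,
\[
\tr((B_l-B_*)(\Sigma-S))\le4\sigma(B_l-B_*)\sqrt{y_l}\le\varepsilon\Gamma_{l*}+\lambda y_l .
\]
The second step uses $4\sqrt{y_l}\le\varepsilon$ if $\sigma(B_l-B_*)\ge1$, and the arithmetic-geometric mean inequality otherwise. Hence
\begin{align}
\label{basic}
R(B_l)-R(B_*)\le\crit(l)-\crit(*)+\varepsilon\Gamma_{l*}+r\qquad\text{for all }l.
\end{align}
By the definitions of $a,a'$ and by (\ref{gammahat}),
\[
\crit(a)\le\crit(*),\qquad\crit(a')\le\crit(*)+4\kappa\Gamma_{aa'}-\kappa\Gamma_{a*}/16 .
\]
The triangle inequality for $\sigma$ gives $\Gamma_{a'*}\le4\Gamma_{aa'}+4\Gamma_{a*}$. Adding (\ref{basic}) for $l=a$ and $l=a'$, we obtain
\[
R(B_a)+R(B_{a'})-2R(B_*)\le2r+4(\kappa+\varepsilon)\Gamma_{aa'}+\Bigl(5\varepsilon-\frac\kappa{16}\Bigr)\Gamma_{a*}\le2r+\frac{\Gamma_{aa'}}{160}.
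\]
Since $S'$ is independent of $(a,a')$, Lemma~\ref{lem-mid} now yields $R(\widehat A)\le R(B_*)+r$. The total failure probability is at most $2e^{-c_1k}+e^{-\tau}+2e^{-k/25}\le5e^{-\tau}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-moves}.}
\label{app-moves}

We may take $B=I$. Write $|v|_\Sigma=(v^T\Sigma v)^{1/2}$. The first lemma controls an averaged Jacobian by the size of the map alone. Its second part quantifies the error in Stein's identity \cite{Stein81}.

\begin{lemma}
\label{lem-sphere}
Let $z:\R^p\to\R^p$ be deterministic, bounded and locally Lipschitz. Put $J=\av{\nabla z}$ and $\xi=\tr(J\Sigma)-\av{x^Tz(x)}$. Then
\[
\E\|J\Sigma^{1/2}\|_F^2\le\E|z(X)|^2,\qquad \E\xi^2\le\frac2N\,\E|z(X)|_\Sigma^2 .
\]
\end{lemma}

\begin{proof}
Each $\bX\alpha$ has a density, so $J$ is almost surely well defined by the theorems of Rademacher and Fubini. Multiplying $z$ by cutoff functions and using Fatou's lemma, we may assume that $z$ has compact support.

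For $g\in L^2(\phi_I)$, scalar or vector valued, let $g_d$ be its Hermite component of degree $d$, and let $\|\cdot\|$ be the norm of $L^2(\phi_I)$. Put $\Xi=\Sigma^{-1/2}\bX$. The standard Gaussian vectors $\Xi\alpha$ and $\Xi\alpha'$ have cross-covariance $(\alpha^T\alpha')I$, so Mehler's formula gives
\begin{align}
\label{mehler}
\E\Bigl|\int g(\Xi\alpha)\,d\nu(\alpha)\Bigr|^2=\sum_{d\ge0}\mu_d\|g_d\|^2,\qquad\mu_d=\int\alpha_1^d\,d\nu(\alpha).
\end{align}
The odd moments vanish, $\mu_0=1$, and $\mu_{d+2}=\mu_d(d+1)/(N+d)$. Since $N\ge4$, induction gives
\[
(d+1)\mu_d\le1,\qquad d\mu_d\le2/N.
\]

Let $g(y)=z(\Sigma^{1/2}y)$. Then $J\Sigma^{1/2}=\int\nabla g(\Xi\alpha)\,d\nu$ and $\|(\nabla g)_d\|^2=(d+1)\|g_{d+1}\|^2$. The first claim follows from (\ref{mehler}).

Now let $g(y)=\Sigma^{1/2}z(\Sigma^{1/2}y)$ and $h(y)=y^Tg(y)-\operatorname{div}g(y)$, so that $\xi=-\int h(\Xi\alpha)\,d\nu$. Gaussian integration by parts gives $h_0=0$ and, for $d\ge1$,
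\[
\|h_d\|^2=\E\bigl[\nabla h_d(Z)^Tg_{d-1}(Z)\bigr]\le\sqrt d\,\|h_d\|\,\|g_{d-1}\| .
\]
Thus $\E\xi^2\le\sum_{d\ge1}d\mu_d\|g_{d-1}\|^2\le2\|g\|^2/N$, which is the second claim.
\end{proof}

From now on $z$ is the map of Definition~\ref{moves}, which depends on $Y$.

\begin{lemma}
\label{lem-transport}
The map $z$ is locally Lipschitz, and $\nabla z$ is lower triangular with diagonal entries at least $-1$. Moreover:
\begin{itemize}
\item[(i)] For every $x$, $|z(x)|^2\le4D$ and $\E_Y|z(x)|_\Sigma^2\le3(288D)^2$.
\item[(ii)] There is a function $U=U(x,Y)\ge0$ such that, wherever $z$ is differentiable,
\[
\theta x^Tz(x)-\log\det(I+\theta\nabla z(x))\le\theta(\log2-U),
\]
and such that $U\ge D/2$ whenever $f(x)\ge e^D\phi_I(x)$ and $\max_{v\in\V(x)}|Y^Tv|\le144D$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $w(x,r)$ is locally Lipschitz in $x$, uniformly in $r$, and $z_j$ depends only on $x_1,\dots,x_j$. Put $w_j=w(x,j)$ and $\bar w_j=\int_{j-1}^jw(x,r)\,dr$. Then $w_0=1$ and $0\le w_j\le\bar w_j\le w_{j-1}$. By convexity of the norm $\|\cdot\|_Y$,
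\[
z_j(x)=\int_0^{t_j(x)}\min\bigl\{w_{j-1},\ \clip(2-\|v(x,j-1)+se_j\|_Y)\bigr\}\,ds,
\]
where $e_j$ is the $j$th unit vector. The integrand is continuous in $s$ and does not involve $x_j$. Therefore
\begin{align}
\label{diag}
\partial_jz_j=w_j\,\partial_jt_j .
\end{align}
This is at least $-1$, because $x_j+t_j(x)$ increases with $x_j$.

(i) For $\gamma\in[1,2]$, let $r_\gamma$ be the largest $r\in[0,p]$ with $\max_{r'\le r}\|v(x,r')\|_Y\le\gamma$. By Fubini's theorem,
\[
z(x)=\int_1^2v(x,r_\gamma)\,d\gamma .
\]
Hence $|z(x)|\le2\sqrt D$. Suppose that $|z(x)|_\Sigma>s>0$. Then $|v(x,r_\gamma)|_\Sigma>s$ for some $\gamma$, so the first point $v$ of the path with $|v|_\Sigma=s$ satisfies $|Y^Tv|\le288D$. This point does not depend on $Y$, and $Y^Tv\sim\mathcal N_3(0,s^2I)$. It follows that
\[
\PP_Y(|z(x)|_\Sigma>s)\le\min\{1,(288D/s)^3\}.
\]
Integrating against $2s\,ds$ proves (i).

(ii) Let $L_j$ be the logarithm of one plus the ratio of the marginal densities of $(x_1,\dots,x_j)$ under $f$ and under $\phi_I$. Then $L_j\ge0$, $L_0=\log2$ and $L_p=\log(1+f/\phi_I)$. The density of $F_j$ is $\Phi'(x_j)e^{L_j-L_{j-1}}$. Put $Q_j=x_jt_j+t_j^2/2$. Differentiating $\Phi(x_j+t_j)=F_j$ in $x_j$ gives
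\begin{align}
\label{jac}
\log(1+\partial_jt_j)=Q_j+L_j-L_{j-1}.
\end{align}
We also have
\begin{align}
\label{mills}
Q_j\le L_{j-1}.
\end{align}
To see this, suppose that $t_j\ge0$. The density of $F_j$ is at least $e^{-L_{j-1}}\Phi'$, so
\[
e^{-L_{j-1}}(1-\Phi(x_j))\le1-F_j=\int_{x_j}^\infty\Phi'(y)e^{-yt_j-t_j^2/2}\,dy\le e^{-Q_j}(1-\Phi(x_j)).
\]
If $t_j<0$, use the lower tails in the same way.

By (\ref{diag}) and concavity, $\log(1+\theta\partial_jz_j)\ge\theta w_j\log(1+\partial_jt_j)$. Using (\ref{jac}), then (\ref{mills}) and $L_{j-1}\ge0$, we get
\begin{align*}
x_jz_j-\theta^{-1}\log(1+\theta\partial_jz_j)
&\le(\bar w_j-w_j)Q_j+w_j(L_{j-1}-L_j)-\tfrac12\bar w_jt_j^2\\
&\le w_{j-1}L_{j-1}-w_jL_j-\tfrac12\bar w_jt_j^2 .
\end{align*}
The sum over $j$ telescopes, and gives the inequality in (ii) with
\[
U=w_pL_p+\tfrac12\sum_j\bar w_jt_j^2 .
\]
Now assume the two conditions in (ii). As $|v(x,r)|$ is nondecreasing in $r$, we have $w(x,r)=1$ whenever $|v(x,r)|^2\le D$. If $|t(x)|^2\le D$, then $w_p=1$ and $U\ge L_p\ge D$. Otherwise choose $r$ with $|v(x,r)|^2=D$. Then $\bar w_j\ge\clip(r-j+1)$ for all $j$, so $U\ge|v(x,r)|^2/2=D/2$.
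\end{proof}

In particular $I+\theta\av{\nabla z}$ is triangular with positive diagonal, so $B''\succ0$. The projection $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $y\mapsto\max_{v\in\V(Y_1)}(v^Ty-|v|^2/2)$. Hence $\nabla\zeta$ is symmetric, $0\preceq\nabla\zeta\preceq I$, and $B'\succeq I/2$.

\begin{proof}[Proof of the proposition]
Let $h_x(y)=\max_{v\in\V(x)}v^Ty$ and $\omega(x)=\E h_x(X)$. We distinguish two cases.

\emph{Case 1: $\PP(\omega(Y_1)\ge24D)\ge\beta/2$.} We use the projection move. Condition on a value of $Y_1$ for which $\omega:=\omega(Y_1)\ge24D$, and write $h=h_{Y_1}$ and $\V=\V(Y_1)$. The values of $v^TZ$ at the successive vertices of the truncated path defining $\V$ form a martingale with final variance at most $D$. Doob's inequality gives $\E h(Z)\le2\sqrt D\le D$. Integrating by parts, we find for every $x$
\[
\tr\nabla\zeta(x)=\E\,Z^T\Pi(x+Z)\le D.
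\]
Since $\Pi(y)$ maximizes $v^Ty-|v|^2/2$ over $\V$, we have $y^T\Pi(y)\ge h(y)-D/2$. With the last display and Jensen's inequality, this gives
\[
x^T\zeta(x)\ge\E h(x+Z)-3D/2\ge h(x)-3D/2 .
\]
By symmetry of $\V$, every $v\in\V$ has $\E|v^TX|\le\omega$, and hence $|v|^2_\Sigma\le2\omega^2$. The Gaussian Poincar\'e inequality then gives $\E\av{h}^2\le\E h(X)^2\le3\omega^2$. As $\E\av h=\omega$, the Paley-Zygmund inequality yields $\PP(\av h\ge\omega/2)\ge1/12$.

Let $J$ and $\xi$ be the quantities of Lemma~\ref{lem-sphere} for the map $\zeta$, which takes values in $\V$. That lemma gives $\PP(|\xi|>\omega/4)\le64/N\le1/24$. So with conditional probability at least $1/24$ we have $\tr(J\Sigma)\ge\omega/4-3D/2$, and then (\ref{shrink}) gives
\[
R(B')-R(I)\le-\tfrac12\tr(J\Sigma)+\tr J\le-\frac\omega8+\frac{7D}4\le-D.
\]
The unconditional probability is at least $\beta/48\ge c_2$.

\emph{Case 2: $\PP(\omega(Y_1)\ge24D)<\beta/2$.} We use the transport move. The set of $x$ with $f(x)\ge e^D\phi_I(x)$ and $\omega(x)<24D$ has probability at least $\beta/2$ under the law of $X$. For each such $x$,
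\[
\E_Y\max_{v\in\V(x)}|Y^Tv|\le3\omega(x)<72D.
\]
By Markov's inequality and Lemma~\ref{lem-transport}(ii), $\PP(U(X,Y)\ge D/2)\ge\beta/4$. Thus the variable $\av{\mathbf 1(U\ge D/2)}$, which lies in $[0,1]$, has mean at least $\beta/4$. It is therefore at least $\beta/8$ with probability at least $\beta/8$, and so
\begin{align}
\label{good}
\PP(\av U\ge\beta D/16)\ge\beta/8 .
\end{align}
Let $J$ and $\xi$ now correspond to the map $z$. Apply Lemma~\ref{lem-sphere} conditionally on $Y$, and then Lemma~\ref{lem-transport}(i). This gives $\E\|J\Sigma^{1/2}\|_F^2\le4D$ and $\E\xi^2\le6(288D)^2/N$. By Markov's inequality and the choice of $N$, each of
\[
\|J\Sigma^{1/2}\|_F^2\le128D/\beta,\qquad|\xi|\le\beta D/64
\]
fails with probability at most $\beta/32$. Both hold together with the event in (\ref{good}) with probability at least $\beta/16\ge c_2$.

Jensen's inequality, applied to each diagonal entry, gives $\log\det(I+\theta J)\ge\av{\log\det(I+\theta\nabla z)}$. On the event just described, Lemma~\ref{lem-transport}(ii) and $\log2\le\beta D/64$ therefore imply
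\begin{align*}
R(B'')-R(I)&=2\theta\tr(J\Sigma)-2\log\det(I+\theta J)+\theta^2\|J\Sigma^{1/2}\|_F^2\\
&\le2\theta(\log2-\av U+\xi)+\theta^2\|J\Sigma^{1/2}\|_F^2\\
&\le-\frac{\theta\beta D}{16}+\frac{128\,\theta^2D}\beta=-c_2D.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop-list}.}

\begin{proof}
We take $c_3$ so small that $k\ge1/c_3$ implies $k_0\ge k/8$ and $K\ge k/(4b)$. Call $R(B)-R(A_m)$ the \emph{gap} of a state $(B,\rho)$. Put $g_*=C_3(1+u_m/k)$, where $C_3\ge256/\beta$ will be fixed below.

\emph{The initial gap.} Let
\[
R_0(A)=\min_{s>0}R(sA)=p\log(\tr(A\Sigma)/p)+p-\log\det A.
\]
By (\ref{smallball}) and a union bound, with probability at least $1-e^{-k_0/2}$,
\[
\log\tr(A_l\Sigma)\le\log\tr(A_lS_1)+2+2u_l/k_0\qquad\text{for all }l\in\M .
\]
By (\ref{relative}), outside a further event of probability at most $3e^{-k_0/25}$, we have $\tr(A_mS_1)\le\frac32\tr(A_m\Sigma)$ and $y:=\tr(A_{\widehat m}\Sigma)/\tr(A_{\widehat m}S_2)\in[2/3,2]$. The definition of $\widehat m$ then gives $R_0(A_{\widehat m})\le R(A_m)+3p+2pu_m/k_0$. Also $R(B_0)=R_0(A_{\widehat m})+p(y-1-\log y)\le R_0(A_{\widehat m})+p$. So with probability at least $1-4e^{-k_0/25}$, the initial gap is at most
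\begin{align}
\label{initial}
16p(1+u_m/k)\le p\,g_* .
\end{align}

\emph{One step.} For the analysis we follow a single branch of the algorithm, chosen with knowledge of $\Sigma$ and $m$. Let $(B,\rho)$ be its current state and $g$ its gap. If $g\le g_*$, we keep the state and call the step a success. If $g>g_*$, we call the step a success when one of the following holds, and we then pass to a corresponding new state:
\begin{itemize}
\item[(I)] $\rho_m^+\ge e^{g_*/4}\rho_m$;
\item[(II)] one of $B',B''$ has gap at most $(1-c_2/4)g$.
\end{itemize}
Otherwise we keep the state. We claim that, given the past, each step succeeds with probability at least $\eta=\beta c_2$.

Let $g>g_*$ and $\Lambda=\log(f/\phi_B)$. The variable $\log(\phi_{A_m}/\phi_B)(X)$ is a quadratic form plus a constant, and has mean $g/2$. By (\ref{abovemean}) it is at least $g/2$ with probability at least $4\beta$. If $\PP(\Lambda(X)\ge g/4)\le2\beta$, it follows that (I) holds with probability at least $2\beta$.

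Suppose instead that $\PP(\Lambda(X)\ge g/4)>2\beta$, and let $P(d)=\PP(\Lambda(X)\ge d)$. The level $D=\Lambda(X_0)$ has the law of $\Lambda(X)$, so $\PP(P(D)<\beta)\le\beta$. With probability at least $\beta$ we thus have both $D\ge g/4\ge64/\beta$ and $P(D)\ge\beta$. Conditionally on such an $X_0$, Proposition~\ref{prop-moves} shows that (II) holds with probability at least $c_2$. This proves the claim.

\emph{Counting.} By the claim, the number of successes stochastically dominates a binomial variable with parameters $K$ and $\eta$. It exceeds $\eta K/2\ge\eta k/(8b)$ with probability at least $1-e^{-\eta K/8}$.

Along the branch the gap never increases and $\rho_m$ never decreases. Suppose that the initial gap obeys (\ref{initial}) and that the final gap exceeds $g_*$. Then all successes are of type (I) or (II). There are at most $4u_m/g_*\le4k/C_3$ of type (I), because $\rho_m$ starts at $e^{-u_m}$ and cannot exceed one. There are at most $(4/c_2)\log p\le4c_3k/c_2$ of type (II). For $C_3$ large enough and $c_3$ small enough, the total is at most $\eta k/(8b)$.

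Hence the final gap exceeds $g_*$ with probability at most $4e^{-k_0/25}+e^{-\eta K/8}$. This is at most $5e^{-c_3k}$ after decreasing $c_3$ if necessary.
\end{proof}

\subsection{Proof of Theorem~\ref{main}.}

\begin{proof}
The minimizer in the theorem is deterministic given the first subsample. It is therefore enough to prove the bound for a fixed $m$ with $\min(\log p,u_m)\le cn_2$. Put $\tau'=\tau+\log10\le4\tau$. Since $1\le\tau\le cn_2$, a small enough $c$ ensures that
\[
k\ge n_2/4,\qquad\tau'\le\min(c_1,c_3)k,\qquad \log 2\le cn_2\le c_1k/2,\qquad 1+cn_2\le c_3k.
\]
The penalties in Definition~\ref{maindef} are then at most $c_1k$, and they satisfy $\sum_le^{-\ell_l}\le1$. We apply Proposition~\ref{prop-pair} at level $\tau'$, conditionally on the list.

If $u_m\le c_1k/2$, then $A_m$ belongs to the family. With probability at least $1-5e^{-\tau'}$,
\[
\KL(\gCM)\le\KL(A_m)+\lambda(u_m+\log2+\tau')/k .
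\]
If $u_m>c_1k/2$, then $\log p\le cn_2$ and Proposition~\ref{prop-list} applies. We compare with the member of the list that has the smallest risk. With probability at least $1-10e^{-\tau'}=1-e^{-\tau}$,
\[
\KL(\gCM)\le\KL(A_m)+C_3(1+u_m/k)+\lambda(c_1+\tau'/k),
\]
and here $1<2u_m/(c_1k)$. In both cases the remainder is at most $C(u_m+\tau)/n_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}.}

\begin{proof}
We use two standard testing bounds \cite[Chapter 2]{Tsybakov09}. For two laws at Kullback-Leibler divergence at most $d$, every test errs under one of them with probability at least $e^{-d}/4$. For $L$ laws at divergence at most $d$ from a common law, every test errs under one of them with probability at least $1-(d+\log2)/\log L$.

(a) Let $\Sigma,\Sigma'\preceq2I$, and denote the corresponding losses by $\KL$ and $\KL'$. Minimizing over $A$ and using the strong concavity of $\log\det$ on this set, we get
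\begin{align}
\label{sep}
\KL(A)+\KL'(A)\ge2\log\det\frac{\Sigma+\Sigma'}2-\log\det\Sigma-\log\det\Sigma'\ge\frac{\|\Sigma-\Sigma'\|_F^2}{16}.
\end{align}
Consider the test that selects the hypothesis under which $\widehat\Theta$ has the smallest loss. If it selects $\Sigma'$ when $\Sigma$ is true, then $\KL(\widehat\Theta)\ge\|\Sigma-\Sigma'\|_F^2/32$. In both constructions below the candidates are the inverses of the hypotheses, so that $\min_m\KL(A_m)=0$.

Suppose first that $s\log p\ge\tau$. For an injection $\iota:\{1,\dots,s\}\to\{s+1,\dots,p\}$, put
\[
\Sigma_\iota=I+\varrho\sum_{i=1}^s\bigl(e_ie_{\iota(i)}^T+e_{\iota(i)}e_i^T\bigr),\qquad\varrho^2=\frac{\log p}{16n_2}.
\]
Then $\Sigma_\iota\in\mathcal U(q,2,1)$, and the graph of its inverse is the matching defined by $\iota$. There are at least $(p/2)^s$ injections, and at most $2^sp^{s/2}$ of them differ from a given one in fewer than $s/2$ places. We can therefore choose $L\ge(\sqrt p/4)^s\ge p^{s/4}\ge4$ of them that pairwise differ in at least $s/2$ places. For these, $\|\Sigma_\iota-\Sigma_{\iota'}\|_F^2\ge2s\varrho^2$. The divergence of each sample law from that for $\Sigma=I$ is $-\frac12n_2s\log(1-\varrho^2)\le s\log p/16$. Under some hypothesis the test thus errs with probability at least $1/4$, and the loss is then at least $s\varrho^2/16=s\log p/(256n_2)$.

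If $s\log p<\tau$, use the two hypotheses $I$ and $I+\varrho(e_1e_2^T+e_2e_1^T)$ with $\varrho^2=\tau/(4n_2)$. The divergence is at most $\tau/4$. Under one of them the loss is at least $\varrho^2/16=\tau/(64n_2)$ with probability at least $e^{-\tau}/4$.

(b) Let $y=1/(2\sqrt{n_2})$. For $i=1,2$, put $A_i=I+p\,e_ie_i^T$ and $\Sigma_i=I-y\,e_ie_i^T$. The divergence between the two sample laws is $n_2y^2/(2(1-y))\le1/4$. So for some $i$, under $\Sigma_i$, the estimator gives weight $w\ge1/2$ to $A_{3-i}$ with probability at least $e^{-1/4}/4\ge1/6$. On that event,
\[
R(\widehat\Theta)-R(A_i)=wpy-\log\frac{(1+wp)(1+(1-w)p)}{1+p}\ge\frac p{4\sqrt{n_2}}-\log(1+p).\qedhere
\]
\end{proof}

\end{document}
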